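# Machine Learning in Pre-Analysis Plans: A Free Pilot of Half the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A researcher with an independent pilot sample can train a learner on it, register the fit as a regressor, and test on all $n$ observations of the main study. We show how to obtain the same local asymptotic power without the pilot. The comparison holds for pilots of size $tn$ with $t<1/2$ and homoskedastic errors, provided the pilot fit obeys a sup-norm bound and captures an amount of signal that concentrates. The test is OLS with one generated regressor and robust standard errors. Under moment conditions on the data, it has its textbook null limit for every learner, convergent or not. One half is sharp: for every $t>1/2$ there is a learner whose pilot no valid test can match. We deduce the exact minimax power implied by a concave learning curve. The normal approximation we prove converges logarithmically, and the procedure uses $n^{5/4}$ refits per fold.

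---

Ludwig, Mullainathan, and Spiess (2019) add a cross-fitted machine-learning (ML) prediction to a pre-specified regression and show that it costs at most one degree of freedom. They assume that the fit converges to a fixed function that is not collinear with the other regressors, and they name the second condition as one to remove. It fails for any consistent learner under the null hypothesis that the pre-specified regressors explain everything. The consequences are real: He and Yan (2026) exhibit a closely related cross-fitted test with limiting size 9.75% at the 5% level.

Existing remedies restrict the learner or give up data. Normal limits for cross-fitting rest on stability (Bayle et al. 2020; Austern and Zhou 2025), or on weaker stability together with locality (Fava 2026). He and Yan recalibrate the test for learners driven by finitely many coefficients. Sample splitting (Chernozhukov et al. 2025) and sequential validation (Luedtke and van der Laan 2016; Wager 2024) allow arbitrary learners. But if a learner is known to work with $tn$ observations, these methods can guarantee only $(1-t)n$ useful test observations. Wager closes by asking what the optimal performance of in-sample validation is.

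We answer this question for learners whose performance is reliable, meaning that it is bounded below with probability tending to one. The benchmark is a researcher who receives $tn$ extra observations for training.

- For $t<1/2$ the extra observations are unnecessary. One regression, valid for every learner, attains the benchmark's local power under the conditions in the abstract (Proposition 4).
- For $t>1/2$ there are problems in which no test attains it, including permutation tests and tests tailored to the learner (Proposition 5).
- If a pilot of size $tn$ reliably yields noncentrality $\lambda(t)$, with $\lambda$ concave and nondecreasing, the best noncentrality that can be guaranteed without a pilot is exactly $\lambda(1/2)$ (Corollary 1).

The construction has two parts. First, we put the folds on a circle and train on the preceding half, so that no two folds train on each other. The fold scores are then uncorrelated, as in sequential validation, but they no longer form a martingale and their sum need not be normal. Second, we replace the learner by a minimum-norm average of subsample fits. This makes any learner insensitive to the data in operator norm, which restores normality, and it preserves whatever signal the fits reliably share.

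Several ingredients have precedents. Minimum-norm averaging is the maximin aggregation of Bühlmann and Meinshausen (2016). Soloff, Barber, and Willett (2024) show that bagging stabilizes arbitrary learners, and Zhang, Lee, and Lei (2024) stabilize an argmin by exponential weights to obtain a cross-validation limit theorem. Our use of Stein's method with operator norms follows Chatterjee (2009). Adding noise to avoid degeneracy appears in Rinaldo, Wasserman, and G'Sell (2019). The impossibility result uses the mixture argument of Ingster and Suslina (2003).

## I. Setup and Procedure

We observe $(y_i,z_i)$ for $i\le n$, where $z$ lies in an arbitrary space that may change with $n$. The plan specifies controls $z^0\in\mathbb R^\ell$ and tested regressors $z^*\in\mathbb R^m$, both functions of $z$. With $x=(z^{0\prime},z^{*\prime})'$, write
$$y=x'\delta+\theta(z)+\varepsilon,\qquad \mathbb E[x\theta(z)]=0,\qquad \mathbb E[\varepsilon\mid z]=0,$$
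and let $\beta$ be the part of $\delta$ that multiplies $z^*$. The square-integrable function $\theta$ is what the plan missed. Stack observations as $Y,X,\Theta,\boldsymbol\varepsilon$, and write $\sigma_i^2=\mathbb E[\varepsilon_i^2\mid z_i]$ and $\|f\|_2^2=\mathbb E f(z)^2$. In an experiment, $y$ may be the treatment indicator and $z$ the outcomes. Alternatively, $y$ may be an inverse-propensity-transformed outcome, in which case $\theta$ is unspecified effect heterogeneity.

A *learner* is any measurable rule that maps a training sample to a function $f(z)$. It may change with $n$. It may use an independent random seed, which we draw once for all fits.

**Assumption 1 (Sampling).** The data are iid from $P_n$. For constants $c_0$ and $\sigma$,
$$\|x\|\le c_0,\qquad \mathbb E[xx']\succeq I/c_0,\qquad \mathbb E[\varepsilon^4\mid z]\le c_0,\qquad 1/c_0\le \mathbb E[\varepsilon^2\mid z]\le\sigma^2 .$$

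The next assumption describes only choices made by the researcher.

**Assumption 2 (Fitting).** Fix $t\in(0,1/2)$, $\kappa\in(0,1]$, an odd $K$, and $\rho\in(0,1)$ with $\rho(K-1)/(2K)>t$. Choose sequences $\eta\to0$, $\tau\to\infty$, $B_0\to\infty$, $B$, and $M$ with
$$\eta\ge n^{-1/20},\qquad B_0\tau^2=o(\log(1/\eta)),\qquad B\ge n^{5/4},\qquad 1\le M=O(n^{1/5}).$$
The regressor $\hat F\in\mathbb R^n$ is built as follows.

1. *Folds.* Partition the indices into folds $I_1,\dots,I_K$ of sizes $n_k$ with $|n_k-n/K|<1$. Let $N_k$ be the union of folds $k-1,\dots,k-(K-1)/2$, modulo $K$.

2. *Fits.* For $s\in\{0,1\}^{N_k}$, train the learner on the first $\lfloor tn\rfloor$ observations with $s_i=1$. Evaluate the fit on $I_k$, take residuals from its regression on $x$ within $I_k$, and scale them to Euclidean length one. Call the result $u_k(s)$. Set $u_k(s)=0$ if there are too few observations, if the residuals vanish, or if an entry exceeds $M/\sqrt{n_k}$ in absolute value.

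3. *Weights.* Let $\pi$ make the $s_i$ iid Bernoulli$(\rho)$, and put
$$\zeta_i=\frac{s_i-\rho}{\sqrt{\rho(1-\rho)}},\qquad \phi(s)=\big(\tau u_k(s),\ \zeta\big).$$
Draw $B$ subsamples independently from $\pi$, and let $\pi_0$ be uniform on these draws. Choose the distribution $w$ on them that minimizes
$$\tfrac12\|\mathbb E_w\phi\|^2+\mathrm{KL}(w\,\|\,\pi_0).\tag{1}$$

4. *Regressor.* Let $\hat u_k$ be the average of $B_0$ fits drawn independently from $w$. Let $\hat a\in\mathbb R^n$ have blocks $\sqrt{n_k/n}\,\hat u_k$. With $\nu\in\{\pm1\}^n$ a vector of independent fair signs, set
$$\hat F=\sqrt n\,\hat a+\kappa\sqrt{1-\|\hat a\|^2}\;\nu .$$

The convex program (1) makes the average fit short, while keeping the weights diffuse and each observation's inclusion probability near $\rho$.

We regress $Y$ on $\hat V=(X,\hat F)$, with rows $\hat v_i'$, coefficients $(\hat\delta,\hat\gamma)$, and residuals $\hat\varepsilon_i$. Let
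$$\hat H=\frac1n\hat V'\hat V,\qquad \hat J=\frac1n\sum_i\hat\varepsilon_i^2\hat v_i\hat v_i',\qquad \hat\Sigma=\hat H^{-1}\hat J\hat H^{-1}.$$
Write $\hat T=\sqrt n\,\hat\gamma/\hat\Sigma_{\gamma}^{1/2}$ for the robust $t$-statistic and $\hat W$ for the robust Wald statistic of $(\hat\beta,\hat\gamma)$.

Throughout, $C$ is a constant that does not depend on $n$ or the learner, and $\Lambda=e^{C\tau^2}$. Both may change from line to line. We take $\tau\ge1$, so $\Lambda$ absorbs powers of $\tau$. Assumption 2 gives $\Lambda=n^{o(1)}$.

## II. Stability and Normality

We first solve (1) for a general $\pi_0$ on a finite set. The function
$$G(\psi)=\tfrac12\|\psi\|^2+\log\mathbb E_{\pi_0}e^{-\psi'\phi}$$
has Hessian at least $I$. Its minimizer satisfies
$$\psi=\mathbb E_w\phi,\qquad w\propto\pi_0e^{-\psi'\phi}.\tag{2}$$
The value of (1) at any $\tilde w$ equals $\frac12\|\mathbb E_{\tilde w}\phi-\psi\|^2+\mathrm{KL}(\tilde w\|w)-G(\psi)$, so this $w$ is the unique minimizer. Comparison with $\pi_0$ and strong convexity give
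$$\tfrac12\|\psi\|^2+\mathrm{KL}(w\|\pi_0)\le\tfrac12\|\mathbb E_{\pi_0}\phi\|^2,\qquad \|\tilde\psi-\psi\|\le\|\nabla G(\tilde\psi)\|\ \text{ for all }\tilde\psi.\tag{3}$$

Call $\bar u=\mathbb E_wu$ the *exact aggregate* when $\pi_0=\pi$. The next result is deterministic, and its constants depend only on $\rho$.

**Proposition 1 (Component stability).** *Let $u:\{0,1\}^N\to\mathbb R^q$ satisfy $\|u\|\le1$ and $\|u\|_\infty\le\upsilon$. Let $\bar u^{(i)}$ be the exact aggregate on $N\setminus\{i\}$ of the restriction of $u$ to $s_i=0$. Then*
$$\bar u-\bar u^{(i)}=Le_i+r_i\qquad(i\in N),$$
*where every row of $L$ has norm at most $C\upsilon$, and*
$$\|L\|_{\rm op}\le C/\tau,\qquad \|L\|_F\le C,\qquad \sum_i\|r_i\|\le\Lambda .$$

*Proof.* Write $\psi=(\tau\bar u,b)$, $\bar\phi=\phi-\psi$, $\bar\zeta=\zeta-b$, $A=\mathbb E_w[\bar\phi\bar\phi']$, and $p=dw/d\pi$. We also use $e_i$ for the unit vector of the coordinate $\zeta_i$ of $\phi$, and put $P_i=I-e_ie_i'$.

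*Step 1: moments.* By (3), $\|\psi\|\le\tau$. Hoeffding's lemma gives $\mathbb E_\pi e^{h'\phi}\le e^{\tau\|h\|+C\|h\|^2}$, and Jensen's inequality gives $\mathbb E_\pi e^{-\psi'\phi}\ge e^{-\tau^2}$. With Cauchy–Schwarz,
$$\mathbb E_\pi p^2\le\Lambda,\qquad \mathbb E_we^{|h'\bar\phi|}\le\Lambda\quad\text{for }\|h\|\le6\tau.\tag{4}$$

For any vector-valued $g(s)$ and $k\le3$,
$$\sum_{i_1,\dots,i_k\text{ distinct}}\big\|\mathbb E_w[g\,\bar\zeta_{i_1}\cdots\bar\zeta_{i_k}]\big\|^2\le\Lambda\sup\|g\|^2 .\tag{5}$$
To see this, expand $\bar\zeta=\zeta-b$. Each term is a product of coordinates of $b$ and a coefficient $\mathbb E_\pi[pg\prod_{i\in S}\zeta_i]$. The products $\prod_{i\in S}\zeta_i$ are orthonormal under $\pi$, so Bessel's inequality, (4), and $\|b\|\le\tau$ give (5).

Define $A_i=P_iAe_i$ and $\Xi_i=\mathbb E_w[\bar\zeta_i(P_i\bar\phi)(P_i\bar\phi)']$. Then
$$\sum_i\big(\|A_i\|^2+\|\Xi_i\|_F^2\big)\le\Lambda.\tag{6}$$
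Indeed, (5) with $g=1$, $u-\bar u$, or $(u-\bar u)\otimes(u-\bar u)$ covers all entries except $\mathbb E_w[\bar\zeta_i\bar\zeta_j^2]$ with $j\ne i$. Since $\bar\zeta_j$ takes two bounded values, its square is an affine function of $\bar\zeta_j$ with bounded slope. These entries are therefore bounded multiples of $\mathbb E_w[\bar\zeta_i\bar\zeta_j]$.

*Step 2: exceptional indices.* We have $w(s_i=1)=\rho+\sqrt{\rho(1-\rho)}\,b_i$. Hence at most $C\tau^2$ indices have $w(s_i=0)<(1-\rho)/2$. For these, set $Le_i=0$, so that $\|r_i\|\le2$. For every other $i$, the density of $w(\cdot\mid s_i=0)$ with respect to $w$ is
$$q_i=1-c_i\bar\zeta_i,\qquad c_i=\sqrt{\rho(1-\rho)}\big/w(s_i=0)\le C .$$

*Step 3: linearization.* Fix such an $i$. The problem without $i$ has base measure $\pi(\cdot\mid s_i=0)$ and features $P_i\phi$. Let $\psi^{(i)}$ be its solution in (2), and put $d_i=P_i\psi-\psi^{(i)}$. The gradient of its function $G$ at $P_i\psi$ is $-\mathbb E_w[q_iP_i\bar\phi]=c_iA_i$. By (3),
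$$\|d_i\|\le\min\{C\|A_i\|,\,2\tau\}.$$
Its first-order condition reads
$$\mathbb E_w\big[q_ie^{d_i'\bar\phi}(P_i\bar\phi+d_i)\big]=0 .$$

Replace the exponential by $1+d_i'\bar\phi$. The inner product of the resulting error with a unit vector $h$ is at most
$$C\,\mathbb E_w\big[(d_i'\bar\phi)^2e^{|d_i'\bar\phi|}(|h'P_i\bar\phi|+2\tau)\big]\le\Lambda\|d_i\|^2,$$
by Hölder's inequality and (4). Therefore
$$-c_iA_i+d_i+P_iAd_i-c_i\Xi_id_i-c_i(A_i'd_i)d_i=O(\Lambda\|d_i\|^2).$$
Since $P_iAd_i=Ad_i-(A_i'd_i)e_i$, we obtain
$$(I+A)d_i=c_iA_i+\tilde r_i,\qquad \|\tilde r_i\|\le\Lambda\big(\|A_i\|^2+\|\Xi_i\|_F^2\big).\tag{7}$$

*Step 4: the linear term.* Let $U$ select the $u$-block of $\phi$, so that $Ud_i=\tau(\bar u-\bar u^{(i)})$. Let $\Gamma$ be the $(u,\zeta)$-block of $(I+A)^{-1}$. Since $A_i=(I+A)e_i-(1+A_{ii})e_i$ and $Ue_i=0$,
$$U(I+A)^{-1}A_i=-(1+A_{ii})\Gamma e_i .$$
Thus (7) gives the decomposition with
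$$Le_i=-\tau^{-1}c_i(1+A_{ii})\Gamma e_i,\qquad r_i=\tau^{-1}U(I+A)^{-1}\tilde r_i .$$
By (6) and Step 2, $\sum_i\|r_i\|\le\Lambda$. The matrix $L$ is $\Gamma/\tau$ times a bounded diagonal matrix, and $\|\Gamma\|_{\rm op}\le1$ because $A\succeq0$. This proves the operator bound.

For the rows, let $\xi$ be a unit vector in the $\zeta$-block and put $h=(I+A)^{-1}\xi$. Then
$$\Gamma\xi=Uh=-UAh=-\tau\,\mathrm{Cov}_w(u,h'\phi),\qquad \mathrm{Var}_w(h'\phi)=h'Ah\le\tfrac14 .$$
So row $j$ of $\Gamma/\tau$ has squared norm at most $\mathrm{Var}_w(u_j)/4$. These variances are each at most $\upsilon^2$, and they sum to at most one. ∎

We now show that the regression scores behave as if the aggregated regressor had been fixed in advance. Let $a$ have blocks $\sqrt{n_k/n}\,\bar u_k$. Put $\tilde V=(X,\nu,\sqrt n\,a)$, with rows $\tilde v_i'$, and
$$S_n=\frac{\tilde V'\boldsymbol\varepsilon}{\sqrt n},\qquad \tilde H=\frac{\tilde V'\tilde V}n,\qquad \tilde J=\frac1n\sum_i\sigma_i^2\tilde v_i\tilde v_i',\qquad Q_n=\Big(\tilde H,\tilde J,\frac{(1,\,a'\Theta)}{1+\|\Theta\|}\Big).$$

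**Proposition 2 (Component normality).** *Under Assumptions 1 and 2, for every sequence of learners, $(S_n,Q_n)$ is tight. Every subsequential limit $(S_\infty,Q_\infty)$ satisfies*
$$S_\infty\mid Q_\infty\sim\mathcal N(0,\tilde J_\infty).$$
*The same holds with $\hat a$ in place of $a$.*

*Proof.* In Steps 1–3 we condition on all $z_i$, on $\nu$, and on the seed. The bounds are uniform in their values.

*Step 1: preliminaries.* A fixed linear combination of the entries of $S_n$ has the form $S=c'\boldsymbol\varepsilon$ with $c=c^0+\omega a$. Here $\omega$ and $c^0$ are nonrandom and $\|c^0\|_\infty\le C/\sqrt n$. Put
$$\xi_i=c_i\varepsilon_i,\qquad V=\sum_i\sigma_i^2c_i^2,\qquad \upsilon=M/\sqrt n .$$
Then $\|c\|\le C$ and $\|c\|_\infty\le C\upsilon$.

Let $a^{(i)}$ be $a$ recomputed with $i$ removed from every $N_k$. It does not involve $\varepsilon_i$. Stacking Proposition 1 over folds gives $a-a^{(i)}=Le_i+r_i$, with the same bounds for this $\upsilon$. The rows in $I_k$ of $a$, $L$, and $r_i$ depend only on the errors in $N_k$. For $j\in I_k$, the entries $L_{ji}$ and $(r_i)_j$ vanish unless $i\in N_k$.

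Define
$$p_i=|\xi_i|+|\boldsymbol\varepsilon'Le_i|+\|Le_i\|,\qquad q_i=|\boldsymbol\varepsilon'r_i|+\|r_i\|.$$
Then
$$\mathbb E\max_i\varepsilon_i^4\le Cn,\qquad \mathbb E\|\xi\|^4\le C,\qquad \mathbb E\Big(\sum_ip_i^2\Big)^2\le C,\qquad \mathbb E\Big(\sum_iq_i\Big)^2\le\Lambda.\tag{8}$$
The second bound follows from $\|\xi\|^4\le\|c\|^2\sum_ic_i^2\varepsilon_i^4$. For the last two, split each sum over errors into its $K$ folds and condition on the other folds. Each piece of $L'\boldsymbol\varepsilon$ is then a sum of independent centered vectors, with fourth moment at most $C\|L\|_F^4$. Each piece of $\boldsymbol\varepsilon'r_i$ has standard deviation at most $C\|r_i\|$, and Minkowski's inequality sums these over $i$. The same conditioning gives
$$\mathbb E\big|\|\xi\|^2-V\big|\le C\,\mathbb E\Big(\sum_ic_i^4\Big)^{1/2}\le C\upsilon.\tag{9}$$

*Step 2: a Stein identity.* Let $g(S,a)$ be twice continuously differentiable on $\mathbb R\times\{\|a\|\le1\}$, with gradient and Hessian of operator norm at most $C$. We claim that
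$$\big|\mathbb E[Sg-V\partial_1g]\big|\le C/\tau+\Lambda Mn^{-1/4}.\tag{10}$$

Let $S^{(i)}=\sum_{j\ne i}(c^0_j+\omega a_j^{(i)})\varepsilon_j$, so that
$$S-S^{(i)}=\xi_i+\omega\,\boldsymbol\varepsilon'(Le_i+r_i).$$
None of $c_i$, $S^{(i)}$, $a^{(i)}$ involves $\varepsilon_i$. Hence
$$\mathbb E[Sg]=\sum_i\mathbb E\big[\xi_i\{g(S,a)-g(S^{(i)},a^{(i)})\}\big].$$

Expand around $(S,a)$. The Taylor remainder is at most
$$C\min\{p_i+q_i,(p_i+q_i)^2\}\le C(p_i^2+q_i),$$
and the first-order terms containing $r_i$ are at most $Cq_i$. By (8) and $|\xi_i|\le C\upsilon\max_j|\varepsilon_j|$, their total contribution is at most $\Lambda\upsilon n^{1/4}$. With $h=L\xi$, this leaves
$$\mathbb E[Sg]=\mathbb E\big[\|\xi\|^2\partial_1g\big]+\mathbb E[h'\nabla_ag]+\omega\,\mathbb E[\boldsymbol\varepsilon'h\,\partial_1g]+O(\Lambda\upsilon n^{1/4}).$$
The first term is handled by (9). The second is $O(1/\tau)$, because $\|h\|\le C\|\xi\|/\tau$.

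*Step 3: the cross-fold term.* For $j\in I_k$,
$$h_j=\sum_{i\in N_k}L_{ji}c_i\varepsilon_i .$$
If $i\in I_l\subset N_k$, then $c_i$ depends only on the errors in $N_l$. By the circular design, $N_l$ is disjoint from $I_k$. So $h_j$ does not involve $\varepsilon_j$, and
$$\mathbb E[\boldsymbol\varepsilon'h\,\partial_1g]=\sum_j\mathbb E\big[\varepsilon_jh_j\{\partial_1g(S,a)-\partial_1g(S^{(j)},a^{(j)})\}\big].$$
This is at most $C\sum_j\mathbb E[|\varepsilon_jh_j|(p_j+q_j)]$ in absolute value.

By Cauchy–Schwarz and (8), the part with $p_j$ is at most $C(\mathbb E\|h\|^2)^{1/2}\le C/\tau$. The row bound gives $|h_j|\le C\upsilon\|\xi\|$, so by Hölder's inequality the part with $q_j$ is at most $\Lambda\upsilon n^{1/4}$. This proves (10). Its right side tends to zero by Assumption 2.

*Step 4: the limit.* The vector $Q_n$ is bounded and $\mathbb E\|S_n\|^2\le C$, which gives tightness. Both $V$ and $Q_n$ are polynomials of degree at most two in $a$, with bounded derivatives on the unit ball. For a fixed vector $\varpi$ and $r\in[0,1]$, we may therefore apply (10) to the real and imaginary parts of
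$$g_r=\exp\big(\mathrm irS+r^2V/2+\mathrm i\varpi'Q_n\big).$$
Since $\frac d{dr}\mathbb Eg_r=\mathrm i\,\mathbb E[Sg_r-V\partial_1g_r]$, we get $\mathbb Eg_1-\mathbb Eg_0\to0$, also unconditionally. In any subsequential limit,
$$\mathbb E\big[(e^{\mathrm iS+V/2}-1)e^{\mathrm i\varpi'Q_\infty}\big]=0\qquad\text{for all }\varpi .$$
Thus $\mathbb E[e^{\mathrm iS}\mid Q_\infty]=e^{-V/2}$ for every linear combination, which is the claim for $a$.

*Step 5: simulation error.* Fix a fold and the data. Let $\psi$, $p$, and $\bar\phi$ be as in the proof of Proposition 1. The gradient at $\psi$ of the function $G$ built from the draws $s^1,\dots,s^B$ is
$$-\frac{B^{-1}\sum_bp(s^b)\bar\phi(s^b)}{B^{-1}\sum_bp(s^b)} .$$
The numerator is centered, with mean square at most $\Lambda n/B\to0$ by (4). The denominator has mean one and variance at most $\Lambda/B$. By (3), the weighted average of the $B$ fits differs from $\bar u_k$ by $o_P(1)$. Drawing $B_0$ of them adds mean squared error at most $1/B_0$.

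All these vectors are bounded, so $\mathbb E\|\hat a-a\|^2\to0$. Block $k$ of $\hat a-a$ does not involve the errors in $I_k$, so $\mathbb E[\{\boldsymbol\varepsilon'(\hat a-a)\}^2]\to0$ as well. ∎

## III. Inference and Power

To discuss power we need a measure of what the learner can do. Let $f$ be its fit on an independent pilot of size $\lfloor tn\rfloor$. Let $f^\circ$ be the residual from the population regression of $f$ on $x$, scaled so that $\|f^\circ\|_2=1$. The *signal* of the fit is
$$\mu(f)=\sqrt n\,\mathbb E[f^\circ(z)\theta(z)\mid f].$$

**Assumption 3 (Reliable signal $\mu\ge0$ at $t$).** We have $M\|\theta\|_2\le\eta$. With probability at least $1-\eta$, the function $f^\circ$ is well defined, $\sup|f^\circ|\le M/2$, and $\mu(f)\ge\mu-\eta$.

We say that the signal *concentrates* if also $\mu(f)\le\mu+\eta$ with probability at least $1-\eta$. The rate $\eta$ may be arbitrarily slow, provided the tuning in Assumption 2 respects it. The fit need not converge, and its correlation with $\theta$ may tend to zero.

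**Proposition 3 (Component signal).** *Under Assumptions 1–3, $D=\hat a'\Theta\ge\mu-o_P(1)$. If the signal concentrates, then $D\to\mu$ in probability.*

*Proof.* Fix $k$ and draw $s\sim\pi$. Except with probability $O(1/n)$, the subsample is large enough. The fit is then distributed as a pilot fit and is independent of fold $k$.

Suppose it has the properties in Assumption 3, and write $\mathbb E_k$ for the average over $I_k$. By Chebyshev's inequality, outside an event of probability $O(\eta)$,
$$\|\mathbb E_kxx'-\mathbb Exx'\|+\|\mathbb E_kxf^\circ\|+|\mathbb E_k(f^\circ)^2-1|\le n^{-1/4},$$
$$\sqrt n\,\|\mathbb E_kx\theta\|\le1,\qquad |\sqrt n\,\mathbb E_kf^\circ\theta-\mu(f)|\le\sqrt\eta .$$
Replacing $f$ by $f^\circ$ does not change $u_k(s)$. On the displayed event, the coefficient of $f^\circ$ on $x$ within the fold is $O(n^{-1/4})$. So for large $n$ the fit is not set to zero, and
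$$\sqrt{n/n_k}\;u_k(s)'\Theta_{I_k}=(1+o(1))(\mu(f)+o(1)),$$
with deterministic bounds on the $o(1)$ terms. Call a draw *bad* if any of these events fails, including the upper bound on $\mu(f)$ in the concentrated case. Each draw is bad with probability $O(\eta)$.

Let $\mathcal B$ be the set of bad draws among the $B$, and let $w$ be the fitted weights. The variational inequality for relative entropy gives
$$w(\mathcal B)\log(1/\eta)\le\mathrm{KL}(w\|\pi_0)+\log\big(1+\pi_0(\mathcal B)/\eta\big).$$
By (3), $\mathbb E\,\mathrm{KL}(w\|\pi_0)\le(\tau^2+n/B)/2$. Jensen's inequality then yields
$$\mathbb Ew(\mathcal B)\le C\tau^2/\log(1/\eta).$$
By Assumption 2, with probability tending to one none of the $KB_0$ selected fits is bad. Finally, $D$ is a convex combination of their values of $\sqrt{n/n_k}\,u_k(s)'\Theta_{I_k}$. ∎

Let $\Sigma^b_\beta$ be the $\beta$-block of $\mathbb E[xx']^{-1}\mathbb E[\varepsilon^2xx']\mathbb E[xx']^{-1}$. Let $\lambda_n^b=n\beta'(\Sigma_\beta^b)^{-1}\beta$ be the noncentrality of the unaugmented plan.

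**Proposition 4 (Asymptotic distribution and power without a pilot).** *Under Assumptions 1 and 2, for every sequence of learners and every critical value $c$:*

1. *If $\theta=0$, then $\hat T\to_d\mathcal N(0,1)$. If also $\beta=0$, then $\hat W\to_d\chi^2_{m+1}$.*

2. *If $\sqrt n\|\theta\|_2=O(1)$ and $\lambda^b_n\to\lambda^b<\infty$, then*
$$\liminf\mathbb P(\hat W>c)\ge\mathbb P\big(\chi^2_{m+1}(\lambda^b)>c\big).$$

3. *Under Assumption 3,*
$$\liminf\mathbb P(\hat T>c)\ge\Phi(\mu/\sigma-c).$$

4. *Under Assumption 3, if the signal concentrates, $\mathbb E[\varepsilon^2\mid z]=\sigma^2$, and $\lambda_n^b\to\lambda^b<\infty$, then*
$$\liminf\mathbb P(\hat W>c)\ge\mathbb P\big(\chi^2_{m+1}(\lambda^b+\mu^2/\sigma^2)>c\big).$$

Part 2 is the one-degree-of-freedom guarantee of Ludwig, Mullainathan, and Spiess, now with no condition on the learner. Under the conditions of part 4, a researcher who really had the pilot would obtain the limits $\mathcal N(\mu/\sigma,1)$ and $\chi^2_{m+1}(\lambda^b+\mu^2/\sigma^2)$, by the Lindeberg theorem conditional on $f$. Parts 3 and 4 match that power.

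*Proof.* In all four cases $M\|\theta\|_2\to0$. We use Proposition 2 with $\hat a$. Write $\hat V=\tilde VR'$, where the bounded matrix $R$ is a continuous function of $\tilde H$.

By construction $X'\hat a=0$, and $\nu$ is independent of $(X,\hat a)$. Hence
$$\hat H=\mathrm{diag}\big(\mathbb E[xx'],h\big)+O_P(n^{-1/2}),\qquad h=\kappa^2+(1-\kappa^2)\|\hat a\|^2\in[\kappa^2,1].$$
Both $X'\Theta/\sqrt n$ and $\nu'\Theta/\sqrt n$ have mean square $O(\|\theta\|_2^2)$, and $|D|\le\|\Theta\|=o_P(\sqrt n)$. It follows that
$$\sqrt n\begin{pmatrix}\hat\delta-\delta\\ \hat\gamma\end{pmatrix}=\hat H^{-1}RS_n+\begin{pmatrix}0\\ D/h\end{pmatrix}+o_P(1).\tag{11}$$

Next we treat the variance estimator. The projection of $\boldsymbol\varepsilon$ on the columns of $\hat V$ has squared norm $(RS_n)'\hat H^{-1}RS_n=O_P(1)$. Since $\|\hat v_i\|\le CM$,
$$\frac1n\sum_i\|\hat v_i\|^2(\hat\varepsilon_i-\varepsilon_i)^2\le\frac{CM^2}n\big(\|\Theta\|^2+O_P(1)\big)=o_P(1).$$
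Conditioning fold by fold shows that $n^{-1}\sum_i(\varepsilon_i^2-\sigma_i^2)\tilde v_i\tilde v_i'$ has mean square $O(M^2/n)$. By Cauchy–Schwarz, $\hat J=R\tilde JR'+o_P(1)$. Moreover,
$$\hat H/c_0\preceq R\tilde JR'\preceq\sigma^2\hat H.\tag{12}$$

Every subsequence therefore has a further subsequence along which
$$(\hat H^{-1}RS_n,\ \hat\Sigma,\ Q_n)\to_d(\Sigma^{1/2}Z,\ \Sigma,\ Q_\infty).$$
Here $\Sigma\succ0$ is a function of $Q_\infty$, and $Z$ is standard normal and independent of $Q_\infty$. Part 1 follows because $D=0$.

For part 3, (11) gives
$$\hat T=Z_n+D\big/\big(h\hat\Sigma_\gamma^{1/2}\big),\qquad Z_n\to_d\mathcal N(0,1).$$
By (12), $h^2\hat\Sigma_\gamma$ lies between $\kappa^2/c_0$ and $\sigma^2$, up to $o_P(1)$. By Proposition 3, the second term is at least $\mu/\sigma-o_P(1)$.

For parts 2 and 4, take the subsequence so that also $\sqrt n\beta\to b$. Then $D$ converges jointly to a function $D_\infty$ of $Q_\infty$. In part 2 this holds because $\|\Theta\|=O_P(1)$, and in part 4 because $D\to\mu$. Given $Q_\infty$, the limit of $\hat W$ is $\chi^2_{m+1}(\lambda)$ with
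$$\lambda=d'\Sigma_{\beta,\gamma}^{-1}d,\qquad d=(b',\,D_\infty/h_\infty)' .$$
The limit of $\hat H$ is block diagonal, so $\Sigma_\beta$ is the limit of $\Sigma^b_\beta$. Hence $\lambda\ge b'\Sigma_\beta^{-1}b=\lambda^b$, which proves part 2. Under homoskedasticity $\Sigma$ is itself block diagonal, and
$$\lambda=\lambda^b+\mu^2/(h_\infty\sigma^2)\ge\lambda^b+\mu^2/\sigma^2 .$$
This proves part 4. ∎

Since learners and distributions may vary with $n$, these conclusions are uniform over those that satisfy the assumptions.

## IV. One Half Is Sharp

In this section $\sigma=1$, $c_0\ge3$, $M=n^{1/5}$, and $\eta$ is any sequence with $n^{-1/20}\le\eta\to0$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 5 (Limits on power).** *Let $\lambda_0,\lambda_1\ge0$, not both zero. There are learners, null distributions, and finite families of alternatives, all satisfying Assumption 1 with standard normal errors, such that:*

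1. *For large $n$, under every alternative and at every $t\in[1/4,1]$, Assumption 3 holds with concentrated signal $\sqrt{\lambda_0+\lambda_1t}$.*

2. *Every sequence of tests based on $n$ observations with asymptotic level $\alpha$ has worst-case power at most*
$$\Phi\big(\sqrt{\lambda_0+\lambda_1/2}-z_\alpha\big)+o(1).$$

*In particular, for $t\in(1/2,1]$ and $\mu>0$, take $\lambda_0=0$ and $\lambda_1=\mu^2/t$. The pilot then has limiting power $\Phi(\mu-z_\alpha)$, while no test without it can guarantee more than $\Phi(\mu/\sqrt{2t}-z_\alpha)$.*

*Proof.* Let $d=\lfloor n^{1/3}\rfloor$, $x=1$, and $\delta=0$. Let $z$ consist of a uniform cell in $\{0,\dots,d\}$ and an independent fair sign. Let $b_j(z)$ be $\sqrt{d+1}$ times the sign times the indicator of cell $j$. These functions are centered and orthonormal. The null is $\theta=0$. The alternatives are
$$\theta_\omega=\frac1{\sqrt n}\Big(\sqrt{\lambda_0}\,b_0+\vartheta\sum_{j=1}^d\omega_jb_j\Big),\qquad \vartheta=(\lambda_1/d)^{1/4},\qquad \omega\in\{\pm1\}^d .$$
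They satisfy $M\|\theta_\omega\|_2=O(n^{-13/60})=o(\eta)$.

Given $n_1=\lfloor tn\rfloor$ observations, the learner computes $U_j=n_1^{-1/2}\sum_ib_j(z_i)y_i$ for $j=1,\dots,d$. With $t_n=n_1/n$, it returns
$$f=\sqrt{\lambda_0}\,b_0+\sqrt{\lambda_1t_n}\,\sum_{j=1}^d\frac{U_j}{\|U\|}\,b_j .$$
Then $\|f\|_2^2=\lambda_0+\lambda_1t_n$, and $\sup|f^\circ|\le\sqrt{d+1}\le M/2$ for large $n$. Its signal is
$$\mu(f)=\frac{\lambda_0+\sqrt{\lambda_1t_n}\;\vartheta\,\omega'U/\|U\|}{\sqrt{\lambda_0+\lambda_1t_n}} .$$

The variable $\vartheta\,\omega'U/\sqrt d$ has mean $\sqrt{\lambda_1t_n}$ and variance $O(d^{-1/2})$. The variable $\|U\|^2/d$ has mean $1+O(d^{-1/2})$ and variance $O(1/d)$. For the last bound, expand it as a double sum over observations. The diagonal contributes $O(1/n)$, the degenerate off-diagonal part $O(1/d)$, and the linear part $O(\vartheta^2/d)$. By Chebyshev's inequality,
$$\mathbb P\big(|\mu(f)-\sqrt{\lambda_0+\lambda_1t}|>\eta\big)=O(d^{-1/2}\eta^{-2})=o(\eta),$$
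uniformly in $\omega$ and $t\in[1/4,1]$. This proves part 1.

For part 2, put $l_j=n^{-1}\sum_{i\le n}b_j(z_i)^2$. Since $d^2/n\to0$, we have $\max_j|l_j-1|\to0$ in probability. Under the null and given the covariates, the variables $Z_j=(nl_j)^{-1/2}\sum_ib_j(z_i)y_i$ are independent standard normals. The likelihood ratio $\mathcal L$ of the uniform mixture over $\omega$ satisfies
$$\log\mathcal L=\sqrt{\lambda_0l_0}\,Z_0-\frac{\lambda_0l_0}2+\sum_{j=1}^d\Big[\log\cosh\big(\vartheta\sqrt{l_j}Z_j\big)-\frac{\vartheta^2l_j}2\Big].$$

Use $\log\cosh v=v^2/2-v^4/12+O(v^6)$. The centered quadratic terms converge to $\mathcal N(0,\lambda_1/2)$, the quartic terms converge to $-\lambda_1/4$, and the rest is $O_P(d\vartheta^6)=o_P(1)$. Therefore
$$\log\mathcal L\to_d\mathcal N(-\lambda/2,\lambda),\qquad \lambda=\lambda_0+\lambda_1/2 .$$
For any test $\varphi$ and any $k>0$, average power is
$$\mathbb E_0[\varphi\mathcal L]\le k\,\mathbb E_0\varphi+1-\mathbb E_0\min(\mathcal L,k).$$
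With $\log k=z_\alpha\sqrt\lambda-\lambda/2$, the limit superior of the right side is at most $\Phi(\sqrt\lambda-z_\alpha)$. ∎

The two bounds meet even if the researcher knows that the learner keeps improving beyond $n/2$.

**Corollary 1 (The value of a learning curve).** *Let $\lambda:[0,1]\to[0,\infty)$ be concave and nondecreasing, with $\lambda(1/2)>0$. Consider the alternatives under which the learner has reliable signal $\sqrt{\lambda(t)}$ at every $t\in[1/4,1]$. Among asymptotically level-$\alpha$ tests of $\theta=0$ under Assumption 1, the supremum of the limiting power that can be guaranteed for every learner and all such alternatives is*
$$\Phi\big(\sqrt{\lambda(1/2)}-z_\alpha\big).$$

*Proof.* Parts 1 and 3 of Proposition 4 guarantee $\Phi(\sqrt{\lambda(t)}-z_\alpha)$ for each $t\in[1/4,1/2)$, and $\lambda$ is continuous at $1/2$.

Conversely, let $\lambda_0+\lambda_1t$ be a supporting line of $\lambda$ at $1/2$. It lies above $\lambda$, so $\lambda_0\ge0$, and monotonicity gives $\lambda_1\ge0$. The alternatives of Proposition 5 thus belong to the class, and $\lambda_0+\lambda_1/2=\lambda(1/2)$. ∎

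**Remark 1 (Larger training sets).** Suppose the learner has reliable signal $\mu$ at some $t\in[1/2,1)$. Choose $t'<1/2$ and $n'$ with $n-n'+\lfloor t'n'\rfloor=\lfloor tn\rfloor$. Reserve $n-n'$ observations for inclusion in every training set, and treat them as part of the seed. Proposition 4 on the other $n'$ observations guarantees noncentrality $\mu^2(1-t)/(1-t')$. This approaches $2(1-t)\mu^2$, twice that of a single split. For $t>1/2$, the best guarantee therefore lies between $2(1-t)\mu^2$ and $\mu^2/(2t)$. We do not determine it exactly.

**Remark 2 (Reliability cannot be dropped).** Let $z$ be a fair sign, let $\varepsilon$ be standard normal, and let $\theta=\pm\mu z/\sqrt n$. Let the learner return $z\cdot\mathrm{sign}(\sum_iz_iy_i)$. A pilot finds the right sign with limiting probability $p=\Phi(\mu\sqrt t)$, so its one-sided test has power
$$p\,\Phi(\mu-z_\alpha)+(1-p)\,\Phi(-\mu-z_\alpha).$$
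For $t=1/4$ and $\alpha=0.05$, the coefficient of $\mu^2$ in this expression at $\mu=0$ is about $0.126$. Without the pilot, the two-sided $z$-test maximizes average power over the two signs, and its coefficient is about $0.115$. So for small $\mu$ no test matches the pilot at both signs. In such low-dimensional problems our guarantee promises no gain, and splitting may be preferable.

**Remark 3 (Finite samples).** The leading error in (10) is of order $1/\tau$, and Assumption 2 lets $\tau$ grow only more slowly than $\sqrt{\log n}$. Our results determine what is attainable asymptotically. They do not show how to tune the procedure at a given sample size.
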